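\documentclass[journal, onecolumn, draftcls, 10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\def \vc{\mathbf{c}}
\def \vA{\mathbf{A}}
\def \vC{\mathbf{C}}
\def \vS{\mathbf{S}}
\def \vW{\mathbf{W}}
\def \vX{\mathbf{X}}
\def \vY{\mathbf{Y}}
\def \vZ{\mathbf{Z}}
\def \bbR{{\mathbb R}}
\def \cC{{\mathcal C}}
\def \cE{{\mathcal E}}
\def \cN{{\mathcal N}}
\def \cO{{\mathcal O}}
\def \cS{{\mathcal S}}

\newtheorem{thmi}{Theorem}[section]

\title{\huge On Partial Circulant Approximations to Gaussian Matrices:\\
A Proof by One Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we revisit the theorem of Jain and Haupt that an $m\times n$ Gaussian matrix is close to some partial circulant matrix only with probability exponentially small in $mn$. We give a short, self-contained proof that invokes no concentration inequality and computes no Gaussian moment. For each choice of rows, we exhibit a linear map that expands volume by at least $2^{mn/4}$ while moving no well-approximated matrix farther from the origin; this forces those matrices to have Gaussian measure at most $2^{-mn/4}$. A union bound then yields the full theorem, with better constants. We also show that retuning the map extends the admissible relative squared error from $1/8$ to any value below $1/2$, and that this threshold cannot be raised.
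\end{abstract}

\section{Introduction}

Many data processing pipelines begin with \emph{linear dimensionality reduction} (LDR), in which each input vector is multiplied by a fixed wide matrix. For a dense $m\times n$ matrix this takes $\cO(mn)$ operations per input. If the rows are circular shifts of a single vector, so that the matrix is \emph{partial circulant}, the fast Fourier transform does the same job in $\cO(n\log n)$ operations.

It is therefore tempting to replace a given LDR matrix by a nearby partial circulant one. Jain and Haupt \cite{JH} proved that, for most matrices, nothing of the kind is nearby. Their heuristic explanation is that partial circulant matrices have too few degrees of freedom. Here we show that this dimension count, once it is read as the computation of a determinant, is essentially the whole proof.

\subsection{Problem Statement and Our Contributions}

Let $\cE(\vA)$ be the squared Frobenius distance from $\vA\in\bbR^{m\times n}$ to the set of partial circulant matrices. The main theorem of \cite{JH} (Theorem II.1 there) states that if $2\le m\le n$ and the entries of $\vA$ are iid $\cN(0,1)$, then for each $\delta\in[0,1/8)$ there is a $c(\delta)>0$ such that
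\begin{equation}\label{eq:JH}
\Pr\left(\cE(\vA)\le\delta\|\vA\|_F^2\right)=\cO\left(e^{-c(\delta)\, mn}\right)
\end{equation}
for all sufficiently large $n$.

Our main contribution is a proof of \eqref{eq:JH} from the Pythagorean theorem, one linear change of variables, and a union bound. The only property of the Gaussian law that it uses is that the density decreases with the distance from the origin. As a by-product, the same argument identifies how far the range of $\delta$ can be extended.

\subsection{Connections to Existing Work}

Best circulant approximation in the Frobenius norm is familiar from preconditioning \cite{Chan}, and random partial circulant matrices are known to give restricted isometries \cite{RRT} and, after random column signs, Johnson--Lindenstrauss embeddings \cite{HV}. Those works do not concern the distance from a typical wide matrix to the partial circulant family.

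The closest work is \cite{JH} itself, which contains the only earlier proof of \eqref{eq:JH} known to us. That proof derives a formula for $\cE(\vA)$ in terms of a ``Rubik's Score,'' takes a union bound over the choice of rows, and diagonalizes the resulting quadratic form. It then uses rotation invariance to pass to the projection of a fixed vector onto a random subspace, and obtains the exponential decay from a concentration theorem quoted from \cite{HK}. We keep the union bound of \cite{JH}, and the subspaces we work with are implicit in its quadratic form. The formula, the diagonalization, the passage to a random subspace, and the quoted theorem are all dispensed with.

The standard elementary route to such a concentration theorem is that of Dasgupta and Gupta \cite[Lemma 2.2]{DG}, who pass to independent Gaussian coordinates, apply Markov's inequality to an exponential, evaluate chi-squared moment generating functions, and optimize a parameter. Our change of variables replaces these steps by a single line. The principle behind it is not ours: it is a form of the classical change of measure that underlies Chernoff bounds (see, e.g., \cite{Chen}), and it is close in spirit to the estimate for spherical caps in \cite[Lecture 2]{Ball}, where a cone is enclosed in a ball and volumes are compared. With optimally chosen factors, our determinant gives exactly the bound of \cite{DG} for a single subspace. We therefore claim a simpler proof of \eqref{eq:JH}, and not a new tail inequality for projections.

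\subsection{Outline}

After fixing notation, we state the theorem with explicit constants in Sect.~\ref{sec:main}. Sect.~\ref{sec:general} gives a two-sided extension, on which the main proof does not depend, and Sect.~\ref{sec:conclusions} offers some closing remarks. Both proofs are given in full in the Appendix.

\subsection{Preliminaries}

We treat $\bbR^{m\times n}$ as a Euclidean space of dimension $mn$, with norm given by $\|\vX\|_F^2=\sum_{i,j}X_{i,j}^2$. A matrix with iid $\cN(0,1)$ entries has density
\begin{equation*}
\varphi(\vX)=(2\pi)^{-mn/2}\,e^{-\|\vX\|_F^2/2}.
\end{equation*}
Logarithms are natural.

Following \cite{JH}, let $\cC_n$ be the set of real $n\times n$ circulant matrices, whose rows are the successive right circular shifts of a vector $\vc\in\bbR^n$. Let $\cS_m$ be the set of $m\times n$ matrices whose rows are distinct rows of the identity, in any order; thus $|\cS_m|\le n^m$. The partial circulant matrices are the members of the sets
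\begin{equation*}
V_{\vS}=\{\vS\vC \ | \ \vC\in\cC_n\},\qquad \vS\in\cS_m,
\end{equation*}
and so, by definition,
\begin{equation}\label{eq:err}
\cE(\vA)=\min_{\vS\in\cS_m}\ \min_{\vZ\in V_{\vS}}\|\vA-\vZ\|_F^2.
\end{equation}
Each $V_{\vS}$ is a linear subspace of dimension $n$, since $\vS\vC$ depends linearly on $\vc$ and its first row determines $\vc$. The orthogonal complement $V_{\vS}^{\perp}$ has dimension $(m-1)n$.

\section{The Negative Approximation Result, with Explicit Constants}\label{sec:main}

We prove the theorem of Jain and Haupt in the following non-asymptotic form.

\begin{thmi}\label{thm:main}
\emph{Suppose that $2\le m\le n$ and that the entries of $\vA\in\bbR^{m\times n}$ are iid $\cN(0,1)$. For every $\delta\in[0,1/8]$,
\begin{equation}\label{eq:main}
\Pr\left(\cE(\vA)\le\delta\|\vA\|_F^2\right)\le n^m\,2^{-mn/4}.
\end{equation}
In particular, this probability is at most $2^{-mn/8}$ whenever $n\ge 44$.}
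\end{thmi}

This gives \eqref{eq:JH} for the whole range of $m$ and $\delta$, with implied constant $1$ and $c(\delta)=(\log 2)/8>1/12$. For comparison, the proof in \cite{JH} produces a constant $c(\delta)<1/128$, and requires $n/\log n>128/(1-2\sqrt{2\delta})$.

In words, the proof runs as follows. Shrink $V_{\vS}$ by a factor of $\sqrt2$, and stretch $V_{\vS}^{\perp}$ by a factor of $2$. A matrix close to $V_{\vS}$ has little to stretch, so it does not get longer, and its density does not drop. But at least half of the dimensions are stretched, so volume grows exponentially. The probability of the set of such matrices is thus multiplied by an exponentially large factor, and is still at most one.

\section{A Generalized (Two-Sided) Approximation Result}\label{sec:general}

The two scaling factors above were picked to make the arithmetic immediate. Letting them depend on $m$ and $\delta$ gives the following.

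\begin{thmi}\label{thm:general}
\emph{Let $m$, $n$ and $\vA$ be as in Theorem~\ref{thm:main}, and put $p=1-1/m$. Then
\begin{align}
\Pr\left(\cE(\vA)\le\delta\|\vA\|_F^2\right)&\le n^m\,e^{-(p-\delta)^2mn} && \text{for } 0<\delta\le p,\label{eq:lower}\\
\Pr\left(\cE(\vA)\ge\delta\|\vA\|_F^2\right)&\le e^{-(p-\delta)^2mn} && \text{for } p\le\delta<1.\label{eq:upper}
\end{align}}
\end{thmi}

For large $n$, then, the best partial circulant approximation captures about a fraction $1/m$ of the energy of $\vA$. Since $p\ge1/2$, the bound \eqref{eq:lower} gives \eqref{eq:JH} for every $\delta\in(0,1/2)$, with $c(\delta)=(1/2-\delta)^2/2$, as soon as $(\log n)/n\le c(\delta)$. In the other direction, if $m=2$ and $1/2<\delta<1$, then \eqref{eq:upper} shows that the probability in \eqref{eq:JH} tends to one. So the threshold $1/2$ cannot be raised in a statement covering all $m\ge2$.

\section{Discussion and Conclusions}\label{sec:conclusions}

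We have derived the negative result of \cite{JH} from the determinant of a map with two eigenvalues. The circulant structure entered only through the number and the dimension of the subspaces $V_{\vS}$. The same proof therefore applies to any family of matrices covered by $N$ subspaces of dimension at most $mn/2$, with $N$ in place of $n^m$ in \eqref{eq:main}. It also applies unchanged to any random matrix whose density is a nonincreasing function of the Frobenius norm.

Our results do not address the data-driven approximations with post-processing that are also proposed in \cite{JH}, which use a larger family of matrices and a different measure of error.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\vS\in\cS_m$. Write each $\vX\in\bbR^{m\times n}$ as $\vX=\vY+\vW$ with $\vY\in V_{\vS}$ and $\vW\in V_{\vS}^{\perp}$, so that $\|\vW\|_F$ is the distance from $\vX$ to $V_{\vS}$. Define a closed set and a linear map by
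\begin{equation*}
K_{\vS}=\left\{\vX \ \big| \ \|\vW\|_F^2\le\tfrac18\|\vX\|_F^2\right\},
\qquad
T\vX=\tfrac{1}{\sqrt2}\,\vY+2\,\vW.
\end{equation*}
Counting dimensions, and using $m\ge2$, we have
\begin{equation*}
\det T=2^{-n/2}\,2^{(m-1)n}=2^{(m-3/2)n}\ge 2^{mn/4}.
\end{equation*}
For $\vX\in K_{\vS}$, the Pythagorean theorem gives
\begin{equation*}
\|T\vX\|_F^2=\tfrac12\|\vY\|_F^2+4\|\vW\|_F^2\le\tfrac12\|\vX\|_F^2+\tfrac12\|\vX\|_F^2=\|\vX\|_F^2,
\end{equation*}
and hence $\varphi(\vX)\le\varphi(T\vX)$. Since $\varphi$ integrates to one, changing variables yields
\begin{equation}\label{eq:key}
\Pr(\vA\in K_{\vS})=\int_{K_{\vS}}\varphi(\vX)\,d\vX\le\int_{\bbR^{m\times n}}\varphi(T\vX)\,d\vX=\frac{1}{\det T}.
\end{equation}
If $\cE(\vA)\le\delta\|\vA\|_F^2$ with $\delta\le1/8$, then by \eqref{eq:err} the matrix $\vA$ lies in one of the at most $n^m$ sets $K_{\vS}$. A union bound now gives \eqref{eq:main}. The last assertion follows from $n\le2^{n/8}$, which holds for all $n\ge44$ because $44^2<2^{11}$ and $(\log n)/n$ is decreasing for $n\ge3$. \hfill$\blacksquare$

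\subsection{Proof of Theorem~\ref{thm:general}}

Fix $\vS$, keep the decomposition $\vX=\vY+\vW$, and now take
\begin{equation*}
T\vX=\sqrt{\frac{1-p}{1-\delta}}\ \vY+\sqrt{\frac{p}{\delta}}\ \vW.
\end{equation*}
The subspaces $V_{\vS}$ and $V_{\vS}^{\perp}$ have dimensions $(1-p)mn$ and $pmn$. Since $t(1-t)\le1/4$, we have, whichever of $p$ and $\delta$ is larger,
\begin{align*}
\log\det T&=\frac{mn}{2}\left(p\log\frac{p}{\delta}+(1-p)\log\frac{1-p}{1-\delta}\right)\\
&=\frac{mn}{2}\int_{\delta}^{p}\frac{p-t}{t(1-t)}\,dt\ \ge\ (p-\delta)^2mn.
\end{align*}
(This is the usual proof of Pinsker's inequality for two-point distributions.) Next, substituting $\|\vY\|_F^2=\|\vX\|_F^2-\|\vW\|_F^2$ gives
\begin{equation}\label{eq:identity}
\|T\vX\|_F^2-\|\vX\|_F^2=\frac{p-\delta}{\delta(1-\delta)}\left(\|\vW\|_F^2-\delta\|\vX\|_F^2\right).
\end{equation}
By the computation \eqref{eq:key}, any closed set on which \eqref{eq:identity} is nonpositive has probability at most $1/\det T\le e^{-(p-\delta)^2mn}$.

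If $\delta\le p$, this applies to $\{\vX \ | \ \|\vW\|_F^2\le\delta\|\vX\|_F^2\}$, and a union bound over $\vS$ gives \eqref{eq:lower}. If $\delta\ge p$, it applies to $\{\vX \ | \ \|\vW\|_F^2\ge\delta\|\vX\|_F^2\}$. For any single choice of $\vS$, this set contains every $\vX$ with $\cE(\vX)\ge\delta\|\vX\|_F^2$, because $\cE(\vX)\le\|\vW\|_F^2$. This gives \eqref{eq:upper}. \hfill$\blacksquare$

\end{document}
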